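# Tractable Convergence of First-Order Theory Patching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the number of random examples needed to patch a first-order domain theory in polynomial time. We consider fixed, completely bound theories whose root has $n\ge3$ arguments and whose revisable components have fewer. Over $N$ constants, $O(N^{n-1})$ examples suffice if computation is free. We show that

$$O\big(N^{n-\theta}\log^{\theta}N\big),\qquad \theta=\frac{n}{2^n-2},$$

examples suffice in polynomial time, under any distribution of bounded density. The algorithm returns actual revisions, whose error is nearly the least possible, and it makes no assumption about the labels. We then show that neither low-degree polynomials nor low-degree sum-of-squares proofs achieve a smaller exponent, even for a negation-free theory with noiseless labels. The algorithm uses the spectrum of a matrix indexed by opposite corners of a box. The matching obstruction comes from the lower bound theorem for balanced simplicial complexes.

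## 1. Introduction

In this paper we ask how much data it takes for *theory patching* to be both tractable and convergent. In the patching problem of Argamon-Engelson and Koppel (1998), certain components of a logical theory are marked as open, and only these may be revised to fit the examples. Those authors trace tractability partly to the freedom to disable a component on an arbitrary set of examples. They observe that this same freedom can prevent generalization, and they leave the conditions for convergence open.

Their first-order setting contains a natural remedy. A component with fewer arguments than the root sees only part of an example, so a revision to it affects many examples at once. This forces generalization. It also couples the examples, and fitting a worst-case sample becomes NP-hard (see also Greiner, 1999). Can a surplus of random examples restore tractability, and how large must the surplus be?

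Trading examples for time is an established idea (Decatur, Goldreich, & Ron, 2000). The closest algorithms complete low-rank tensors of order $n$ from roughly $N^{n/2}$ entries (Barak & Moitra, 2016; Montanari & Sun, 2018). Their unknown factors correspond to open components with one argument. Components with more arguments give tensors of unbounded rank. Coregliano and Malliaris (2025) characterize when classes of higher arity can be completed from a fixed fraction of their entries, without regard to running time.

We show that the answer is governed by the exponent $n-n/(2^n-2)$. For a root with four arguments, for instance, order $N^3$ examples determine a good patch, and about $N^{26/7}$ let us find one efficiently. The same exponent occurs in extremal combinatorics. Newman and Pavelka (2024) conjecture that it is the Turán exponent of the $(n-1)$-sphere, and they prove a conditional lower bound by combining random complexes with the balanced lower bound theorem. We borrow that combination for our lower bound.

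Section 2 defines the problem and gives the algorithm. Section 3 proves the matching lower bound in two standard restricted models of computation. We do not prove it for all polynomial-time algorithms, which would imply $\mathrm P\ne\mathrm{NP}$.

## 2. Patching from Random Examples

We first define the problem and explain why its restrictions are needed. We then reduce patching to an estimation problem, and solve that problem.

### 2.1 Defining the problem

#### 2.1.1 Theories

We consider non-recursive, function-free theories $\Gamma$ with negation as failure and a root predicate $R(x_1,\dots,x_n)$. Constants come from $[N]=\{1,\dots,N\}$ and occur only in facts. The head of every other clause lists distinct variables. An **example** is an element of $X=[N]^n$. The theory is **completely bound** if each variable in the body of a clause also occurs in its head.

A set $\Omega$ of clauses, predicates and antecedent literals is designated **open**. The **arity** of a clause is that of its head. A literal can only be deleted outright, so we give it arity 0.

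**Definition 1** *A patchable theory $\langle\Gamma,\Omega\rangle$ is **$k$-narrow** if it is completely bound and its open components have arity at most $k$. It is **narrow** if it is $(n-1)$-narrow.*

We assume $2\le k<n$. The set $\Omega$ and the clauses other than facts are fixed, while $N$ and the facts are part of the input. Fact predicates may have any arity.

> **Example.** The following theory assigns a teacher, a course, a room and an hour.
>
> ```
> Assign(t,c,r,h) :- Willing(t,c,h) & Equipped(t,c,r) & RoomOK(t,c,r,h)
> RoomOK(t,c,r,h) :- Reserved(c,r,h)
> RoomOK(t,c,r,h) :- Nearby(t,r,h) & not Booked(r,h)
> ```
>
> If the four ternary predicates are open, the theory is narrow.

#### 2.1.2 Revisions

We use the locally unrestricted revisions of Argamon-Engelson and Koppel. A **patch** $D$ assigns to each open component $c$ of arity $a$ a table $D_c:[N]^a\to\{0,1\}$, which marks its disabling set. Where the table is 1, a clause cannot fire, and a predicate or literal is true. We write $\Gamma_D(x)\in\{0,1\}$ for the classification of $x$ by the patched theory.

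Unfolding the root of a completely bound theory introduces no new variables. Hence

$$\Gamma_D(x)=\Phi\big(\tau(x),D[x]\big) \tag{1}$$

for a fixed Boolean function $\Phi$. Here $\tau(x)$ lists the truth values of a fixed number of fact atoms, and $D[x]\in\{0,1\}^m$ lists a fixed number of table entries. In a $k$-narrow theory, each bit of $D[x]$ depends on at most $k$ positions of $x$. The same table may be read several times, with different arguments.

#### 2.1.3 Patching

A distribution $\mu$ on labeled examples $(x,l)\in X\times\{0,1\}$ is **$K$-smooth** if no $x$ has probability greater than $K/N^n$. Let $\operatorname{err}(D)=\Pr_\mu[\Gamma_D(x)\ne l]$.

**Definition 2** *The **random-example patching problem** RPATCH is:*

**Given:** *$N$, the facts, and independent draws from an unknown $K$-smooth distribution,*

**Find:** *with probability at least $1-\epsilon$, a patch $D$ with $\operatorname{err}(D)\le\min_{D'}\operatorname{err}(D')+\epsilon$.*

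Both $K$ and $\epsilon>0$ are fixed. Implied constants may depend on them and on the theory. We may take $N$ large, since bounded $N$ is handled by exhaustive search.

A $k$-narrow theory has $2^{O(N^k)}$ patches. By Hoeffding's inequality and a union bound, exhaustive search solves RPATCH from $O(N^k)$ examples.

### 2.2 Hardness

None of our three restrictions can simply be dropped.

**Proposition 1** *Without the restriction on arity, RPATCH may require $\Omega(N^n)$ examples. Without smoothness, or without complete boundness, it is NP-hard under randomized reductions for some fixed theory and some $\epsilon$.*

**Proof.** If the root is open and has no clauses, every subset of $X$ is obtainable. For a random subset, the labels of unseen examples are fair bits.

For the other claims, recall that for some $\epsilon>0$ it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those in which every coloring leaves more than an $\epsilon$ fraction of the edges monochromatic (Guruswami, 2004). Let an open unary predicate, initially false, represent the coloring.

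Without smoothness, let $R(x,y,z)$ say that its arguments do not all have the same color, and draw positive examples uniformly from the edges. Without complete boundness, store the edges as facts, let the root say that no edge is monochromatic, and label every example positive. $\square$

### 2.3 Reducing patching to the estimation problem

Put $d=k+1$. Divide the $n$ positions into $d$ nonempty blocks whose sizes $b_1,\dots,b_d$ differ by at most one. Thus $X=X_1\times\dots\times X_d$ with $|X_i|=N^{b_i}$, and each bit of $D[x]$ is independent of at least one block. Inner products, norms and averages on $X$ refer to the uniform probability measure.

For $x,y\in X$ and $\omega\subseteq[d]$, the **corner** $[x,y]_\omega$ agrees with $y$ on the blocks in $\omega$ and with $x$ on the others. The **box norm** is given by

$$\|r\|_\square^{2^d}=\mathbb E_{x,y}\prod_{\omega\subseteq[d]}r([x,y]_\omega).$$

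We use the following standard consequence of the Cauchy–Schwarz inequality (Babai, Nisan, & Szegedy, 1992; Gowers, 2007). If $g_i:X\to[-1,1]$ is independent of block $i$ for each $i$, then

$$|\langle r,\,g_1\cdots g_d\rangle|\le\|r\|_\square. \tag{2}$$

A **$p$-batch** for $f:X\to[0,1]$ is a family of independent bits $Y(x)$ with means $pf(x)$.

**Definition 3** *The **box estimation problem** BOX, for a fixed $\eta>0$, is:*

**Given:** *independent $p$-batches for an unknown $f:X\to[0,1]$,*

**Find:** *with probability $1-o(1)$, a function $h:X\to[0,1]$ with $\|f-h\|_\square\le\eta$.*

**Theorem 1 (Reduction)** *Suppose that $p\to0$ and $pN^n\to\infty$, and that for each $\eta$, BOX is solvable in polynomial time from $O(1)$ batches. Then RPATCH for a $k$-narrow theory is solvable in polynomial time from $O(pN^n)$ examples.*

Estimation will give us the approximate error of every patch. The next lemma lets us choose among the patches. It adapts the sampling method for dense constraint problems (Arora, Karger, & Karpinski, 1999) to variables indexed by tuples. Karpinski and Markó (2015) estimate optima of a related kind.

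Let $Z=Z_1\times\dots\times Z_\ell$ be a product of finite sets. Let $\mathcal S$ be a family of subsets of $[\ell]$ closed under taking subsets, with a finite alphabet $\Sigma_S$ for each $S\in\mathcal S$. A **strategy** consists of tables $g_S:\prod_{j\in S}Z_j\to\Sigma_S$. For a payoff function $w$ with values in $[0,1]$, its **value** is $\mathbb E_z\,w\big(z,(g_S(z_S))_{S\in\mathcal S}\big)$, where $z$ is uniform.

**Lemma 1** *A randomized algorithm finds a strategy whose expected value is within $\epsilon$ of the optimum. Each table entry is computed with a number of evaluations of $w$ that depends only on $\ell$, $\epsilon$ and the alphabet sizes.*

**Proof.** We use induction on $|\mathcal S|$, the empty family being trivial. Take a maximal $S\in\mathcal S$, put $q=\lceil4|\Sigma_S|/\epsilon^2\rceil$, and draw $u^1,\dots,u^q$ uniformly from $Z$. For $z\in Z$, let $z^j$ agree with $z$ on $S$ and with $u^j$ elsewhere.

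For each $T\in\mathcal S\setminus\{S\}$ and each $j\le q$, introduce a new table $g_{T,j}$, indexed by $z_{S\cap T}$ and with values in $\Sigma_T$. Given these tables, define $g_S(z_S)$ to be the first letter $a$ maximizing

$$\frac1q\sum_{j=1}^q w\big(z^j,\ a,\ (g_{T,j}(z_{S\cap T}))_{T\ne S}\big). \tag{3}$$

By maximality, $S\cap T\in\mathcal S\setminus\{S\}$. We may therefore merge $g_{T,j}$ into the table for $S\cap T$ by enlarging its alphabet. Substituting the definition of $g_S$ into $w$ now gives a payoff $w'$ for the family $\mathcal S\setminus\{S\}$. It takes boundedly many evaluations of $w$ to evaluate $w'$, and every strategy for $w'$ yields a strategy for $w$ of equal value.

Conversely, let $g^*$ be optimal for $w$. Keep its tables for $T\ne S$, and put $g_{T,j}(z_{S\cap T})=g_T^*(z_T^j)$. For fixed $z_S$ and $a$, expression (3) is then an average of $q$ independent unbiased estimates of the conditional payoff of playing $a$ against $g^*$. Its variance is at most $1/(4q)$, so the expected largest error over all letters is at most $\frac12\sqrt{|\Sigma_S|/q}$. Choosing the empirical maximizer loses at most twice this amount, which is at most $\epsilon/2$.

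Thus the expected optimum of $w'$ is within $\epsilon/2$ of that of $w$. Apply the induction hypothesis to $w'$ with accuracy $\epsilon/2$. $\square$

**Proof of Theorem 1.** For each fact vector $\tau$ and label $l$, define

$$f_{\tau,l}(x)=\frac{N^n}{K}\,\mu(x,l)\,\mathbf 1[\tau(x)=\tau]\in[0,1].$$

By (1),

$$\operatorname{err}(D)=K\sum_{\tau,l}\mathbb E_x\,f_{\tau,l}(x)\,\mathbf 1[\Phi(\tau,D[x])\ne l]. \tag{4}$$

Draw a Poisson number of labeled examples, with mean $pN^n/K$. Let $Y(x)=1$ if $(x,l)$ is drawn and $\tau(x)=\tau$. These bits are independent. They form a $p$-batch for $(1-e^{-pf_{\tau,l}})/p$, which is within $p/2$ of $f_{\tau,l}$ everywhere. Solve BOX for each pair $(\tau,l)$, obtaining $h_{\tau,l}$. With probability $1-o(1)$ this uses $O(pN^n)$ examples in all.

For any patch $D$ and any $\beta\in\{0,1\}^m$, the function $\mathbf 1[D[x]=\beta]$ is a product of the form in (2). Replacing each $f_{\tau,l}$ by $h_{\tau,l}$ therefore changes (4) by $O(\eta+p)$, simultaneously for all $D$. Choose $\eta$ to make this change at most $\epsilon/8$. It remains to minimize $\mathbb E_x\,c(x,D[x])$ approximately, for a known bounded function $c$.

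To separate different readings of the same table, choose disjoint sets $Z_1,\dots,Z_\ell$ of $\lfloor N/\ell\rfloor$ constants each. For $S\subseteq[\ell]$, let $g_S(z_S)$ list all the entries of $D$ at argument tuples $(z_{j_1},\dots,z_{j_a})$ with $\{j_1,\dots,j_a\}=S$. No entry is listed twice. Every patch therefore gives a strategy, and every strategy gives a patch once the unlisted entries are set to 0.

Define the loss at $z$ to be the average of $c(x,D[x])$ over $x=(z_{j_1},\dots,z_{j_n})$, for distinct indices $j_1,\dots,j_n$. This is a function of $z$ and the letters $g_S(z_S)$. For uniform $z$, the example $x$ is uniform on a subset of $X$ of measure at least $1-n^2/\ell-n\ell/N$. For a large constant $\ell$, the expected loss is thus within $\epsilon/8$ of $\mathbb E_x\,c(x,D[x])$ for all $D$.

Rescale the negative of the loss to $[0,1]$ and apply Lemma 1 with a small enough accuracy. By Markov's inequality, with probability at least $1-\epsilon/2$ the resulting patch has expected loss within $\epsilon/2$ of the minimum. Its error is then within $\epsilon/2+4\cdot\epsilon/8=\epsilon$ of the minimum. $\square$

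### 2.4 Tractability

Our main positive result is the following.

**Theorem 2 (Tractable convergence)** *Let $\theta=n/(2^{k+1}-2)$. For every $k$-narrow theory, RPATCH is solvable in polynomial time from $O(N^{n-\theta}\log^\theta N)$ examples. In particular, $\theta=n/(2^n-2)$ serves for every narrow theory.*

One might try to predict a corner of a box from labels at all its other corners. Our sample is too small for that. We instead leave two opposite corners unobserved, and use the remaining corners to relate them to each other.

Let $I$ consist of the subsets of $[d]$ other than $\emptyset$ and $[d]$. For a current estimate $h:X\to[0,1]$, put $r=f-h$. Given independent batches $Y_\omega$ for $\omega\in I$, define

$$A(x,y)=\prod_{\omega\in I}r([x,y]_\omega),\qquad
\hat A(x,y)=\prod_{\omega\in I}\Big(\frac{Y_\omega}{p}-h\Big)([x,y]_\omega).$$

Kernels act by $(Ag)(x)=\mathbb E_y A(x,y)g(y)$, and $\|A\|$ denotes the operator norm. The point of the definition is that

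$$\langle r,Ar\rangle=\|r\|_\square^{2^d}. \tag{5}$$

The next lemma shows that $\hat A$ approximates $A$ as an operator. Its proof uses the trace method, in the manner of norm bounds for sparse graph matrices (Jones, Potechin, Rajendran, Tulsiani, & Xu, 2021).

**Lemma 2** *Let $L=2\lceil\log_2N\rceil$. For every $\gamma>0$ there is a constant $\kappa$ such that, with $p=(\kappa L/N)^\theta$ and for any $f,h:X\to[0,1]$, we have $\|\hat A-A\|\le\gamma$ with probability $1-O(N^{-2})$.*

**Proof.** For $U\subseteq[d]$, write $b(U)=\sum_{i\in U}b_i$. We first check that

$$\theta\cdot|\{\omega\in I:\omega\subseteq U\}|\le b(U). \tag{6}$$

Equality holds for $U=\emptyset$ and $U=[d]$. For $0<j=|U|<d$, we need $n/b(U)\le(2^d-2)/(2^j-1)$. The block sizes are within a factor of two, so $n/b(U)\le1+2(d-j)/j$. If $j=1$, this is $2d-1\le2^d-2$, since $d\ge3$. If $j\ge2$, it is at most $1+d-j\le2^{d-j}\le(2^d-2)/(2^j-1)$.

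Put $\xi_\omega=Y_\omega/p-f$. The variables $\xi_\omega(x)$ are independent, have mean zero, and satisfy $\mathbb E|\xi_\omega(x)|^j\le p^{1-j}$ for $j\ge2$. Expanding the product defining $\hat A$ writes $\hat A-A$ as a sum, over nonempty $I'\subseteq I$, of the kernels

$$M(x,y)=\prod_{\omega\in I'}\xi_\omega([x,y]_\omega)\prod_{\omega\in I\setminus I'}r([x,y]_\omega).$$

Fix one such $M$. We have $\|M\|^L\le\operatorname{tr}(MM^{\mathsf T})^{L/2}$. The trace is $N^{-nL}$ times a sum over closed walks $x^0,x^1,\dots,x^L=x^0$, in which the steps contribute entries of $M$ and $M^{\mathsf T}$ alternately.

Fix a walk. The random factors within a step are distinct variables, since they come from different batches. Let $\nu$ be the number of random factors that repeat a variable from an earlier step. The walk contributes zero in expectation unless every variable in it occurs at least twice. In that case $\nu\ge L/2$, and the expectation has absolute value at most $p^{-\nu}$.

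Call a pair $(s,i)$, with $1\le s\le L$, **old** if $x_i^s\in\{x_i^0,\dots,x_i^{s-1}\}$. Let $o$ be the sum of $b_i$ over all old pairs. Each factor in step $s$ takes some set of blocks from $x^s$. This set belongs to $I$, and different factors have different sets. If the factor is a repeat, then $(s,i)$ is old for every $i$ in its set. Summing (6) over the steps gives $\theta\nu\le o$. In particular, every contributing walk has $o\ge\theta L/2$.

There are at most $2^{nL}$ choices for the set of old pairs. Each choice allows at most $N^nN^{nL-o}L^o$ walks. Since $(L/N)^o\,p^{-o/\theta}=\kappa^{-o}$, for $\kappa\ge1$ we obtain

$$\mathbb E\|M\|^L\le N^n\,2^{nL}\,\kappa^{-\theta L/2}\le\big(4^n\kappa^{-\theta/2}\big)^L.$$

Choose $\kappa$ so that $4^n\kappa^{-\theta/2}\le\gamma/2^{|I|+1}$. By Markov's inequality, $\|M\|>\gamma/2^{|I|}$ has probability at most $2^{-L}\le N^{-2}$. Summing over $I'$ proves the lemma. $\square$

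**Proof of Theorem 2.** By Theorem 1, it suffices to solve BOX with $p$ as in Lemma 2. Assume $\eta\le1$, and put $\gamma=\eta^{2^d}/7$ and $J=\lceil\gamma^{-2}\rceil$. The outer loop of the following algorithm is the usual weak regularity iteration (Frieze & Kannan, 1999).

**BOX**$(\eta)$

1. $h\leftarrow0$;
2. Repeat at most $J$ times:

   (a) Form $\hat A$ from fresh batches;

   (b) Let $P$ be the orthogonal projection onto its top $J$ left singular vectors;

   (c) With one more fresh batch $Y$, let $g\leftarrow P(Y/p-h)$;

   (d) If $\|g\|_2\le3\gamma$, return $h$;

   (e) Replace $h$ by $h+g$, truncated pointwise to $[0,1]$;
3. Return FAIL.

In each round, $\mathbb E\|g-Pr\|_2^2\le J/(pN^n)=o(1)$. With probability $1-o(1)$, therefore, every round satisfies both $\|g-Pr\|_2\le\gamma$ and $\|\hat A-A\|\le\gamma$. Assume that this is so.

Since $|A(x,y)|\le1$, the squared singular values of $A$ sum to at most 1. Its $(J+1)$st singular value is thus at most $\gamma$, and that of $\hat A$ is at most $2\gamma$. Hence $\|A-PA\|\le3\gamma$.

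If the algorithm returns $h$, then $\|Pr\|_2\le4\gamma$. Since $\|r\|_2\le1$ and $\|A\|\le1$, equation (5) gives

$$\|r\|_\square^{2^d}=\langle Pr,Ar\rangle+\langle r,(A-PA)r\rangle\le7\gamma=\eta^{2^d}.$$

Otherwise $\|Pr\|_2\ge2\gamma$, and

$$\|r-g\|_2^2=\|r\|_2^2-\|Pr\|_2^2+\|Pr-g\|_2^2\le\|r\|_2^2-3\gamma^2.$$

Truncation only brings the estimate closer to $f$. As $3\gamma^2J>1$, this second case cannot occur in all $J$ rounds.

The algorithm uses a bounded number of batches and of matrices of order $N^n$. Computing to inverse-polynomial precision affects only the constants. $\square$

## 3. Patching from Fewer Examples

We now show that the exponent for narrow theories cannot be lowered in two models of efficient inference. Throughout this section $k=n-1$, every block is a single position, and $\theta=n/(2^n-2)\le\frac12$.

### 3.1 Defining the problem

Write $x_{-i}$ for $x$ with position $i$ erased. The theory $\Pi_n$ has open predicates $P_i^{ab}$ of arity $n-1$, for $i\in[n]$ and $a,b\in\{0,1\}$. All are initially false. For every choice of bits making $a_1+\dots+a_n+b_1b_2\cdots b_n$ odd, it has the closed clause

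$$R(x)\leftarrow P_1^{a_1b_1}(x_{-1})\wedge\dots\wedge P_n^{a_nb_n}(x_{-n}).$$

This theory is narrow and negation-free. In particular it is parity-definite in the sense of Argamon-Engelson and Koppel.

A **line** $\lambda=(i,z)$ is the set of points $x$ with $x_{-i}=z$. For a set $W$ of points, its **boundary** $\partial W$ is the set of lines that meet $W$ an odd number of times. Thus $\partial x=\partial\{x\}$ consists of $n$ lines. We add sets modulo 2, which makes $\partial$ linear.

To choose a target patch, give each line two independent fair bits $a(\lambda)$ and $b(\lambda)$. Make $P_i^{ab}(z)$ true exactly when $a$ and $b$ are the bits of the line $(i,z)$. The label of $x$ is then

$$l(x)=\sum_{\lambda\in\partial x}a(\lambda)+\prod_{\lambda\in\partial x}b(\lambda)\pmod2.$$

Examples are drawn uniformly, and $\mathcal E$ denotes the set of training examples without their labels. With at most $N^{n-1}/2$ examples, at least half the lines in any one direction are unseen. So the counting bound $O(N^{n-1})$ is tight for $\Pi_n$.

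Our first model is prediction by a polynomial of low degree in the training labels (Schramm & Wein, 2022). The second is the sum-of-squares relaxation of the patching problem, whose solutions are the following objects.

**Definition 4** *A **pseudo-patch of degree $q$** is a linear functional $\tilde{\mathbb E}$ on real functions of the bits of a patch, with $\tilde{\mathbb E}1=1$, such that*

$$\tilde{\mathbb E}\,Q^2\ge0\qquad\text{and}\qquad\tilde{\mathbb E}\big[(\Gamma_D(y)-l(y))\,Q\big]=0$$

*for every polynomial $Q$ of degree at most $q$ and every $y\in\mathcal E$.*

If $\tilde{\mathbb E}\,\Gamma_D(x)=\frac12$, then no sum-of-squares proof of this degree shows that the training set fixes the classification of $x$. As far as such proofs can tell, $x$ is still unstable.

### 3.2 Hardness

**Theorem 3 (Matching lower bound)** *Fix $0<\delta\le1$ and put $s=\lfloor N^{\delta/(4n)}\rfloor$. Draw at most $N^{n-\theta-\delta}$ training examples for $\Pi_n$. With probability $1-o(1)$ over $\mathcal E$, there is a set $X'\subseteq X$ of measure $1-o(1)$ with the following properties.*

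*(a) For $x\in X'$, the label $l(x)$ is a fair bit independent of the labels of any $s$ training examples. Hence it is uncorrelated with every polynomial of degree at most $s$ in the training labels, even one whose coefficients depend arbitrarily on $\mathcal E$ and $x$.*

*(b) For every choice of the target bits, there is a pseudo-patch of degree $\Omega(s)$ with $\tilde{\mathbb E}\,\Gamma_D(x)=\frac12$ for all $x\in X'$.*

The proof rests on an inequality for sets with empty boundary. Call a finite set $Z$ of $n$-tuples a **cycle** if $\partial Z=\emptyset$, and a **circuit** if it is a minimal nonempty cycle. Every cycle is a disjoint union of circuits. The sum modulo 2 of the $2^n$ corners of any box is a cycle.

The **vertices** of a point $x$ are the pairs $(i,x_i)$. Let $v(Z)$ be the number of distinct vertices in $Z$, and let $e(Z)$ be the number of pairs of vertices that occur together in some point of $Z$.

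A circuit is the set of facets of a balanced minimal $(n-1)$-cycle complex over $\mathbb Z_2$. For such complexes with $n\ge3$, Oba (2023, Corollary 4.4), extending Goff, Klee, and Novik (2011) and Klee and Novik (2016), proves that

$$2e(Z)\ge3(n-1)\,v(Z)-2n(n-1). \tag{7}$$

We need the corresponding bound on the number of points. It is known for spheres (Goff et al., 2011). We obtain it for circuits by the McMullen–Perles–Walkup induction on links, after splitting vertices.

**Lemma 3** *For $n\ge2$, every circuit $Z$ of $n$-tuples satisfies $v(Z)-n\le\dfrac{n}{2^n-2}\,(|Z|-2)$.*

**Proof.** For $n=2$, a circuit is a simple cycle in a bipartite graph, and equality holds.

Let $n\ge3$. The **link** of a vertex $(i,a)$ is $\{x_{-i}:x\in Z,\ x_i=a\}$. It is a nonempty cycle of $(n-1)$-tuples. If it is not a circuit, divide it into two nonempty cycles, and replace $a$ by a new symbol in the points belonging to one of them. The result is a cycle with the same number of points and one more vertex. It is a circuit, because undoing the replacement would take a proper nonempty subcycle to a proper nonempty subcycle of $Z$. The process ends, since $v(Z)\le n|Z|$. We may therefore assume that all links are circuits.

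The links have $n|Z|$ points and $2e$ vertices in total. By the induction hypothesis and (7),

$$n|Z|\ \ge\ 2v+\frac{2^{n-1}-2}{n-1}\big(2e-(n-1)v\big)\ \ge\ 2v+(2^n-4)(v-n).$$

The right side equals $2n+(2^n-2)(v-n)$. $\square$

A small subset of a sparse random sample has more vertices than this lemma allows. Call $x$ **remote** if every nonempty $W\subseteq\mathcal E$ with $|W|\le s$ has more than $(\theta+\delta/2)|W|$ vertices that are not vertices of $x$. In particular, a remote example is not in $\mathcal E$.

**Lemma 4** *With probability $1-o(1)$, all but an $o(1)$ fraction of the examples are remote. If $x$ is remote, $W\subseteq\mathcal E$ and $|W|\le s$, then:*

*(i) $\partial W\ne\partial x$;*

*(ii) if $W$ contains no circuit, then $|\partial W|\ge c|W|$, where $c=\delta/\big((n+1)2^{n+1}\big)$.*

**Proof.** Fix $x$ and $1\le t\le s$, and put $u=\lfloor(\theta+\delta/2)t\rfloor\le s$. A set of $t$ points with at most $u$ vertices outside $x$ can be described by a list of $u$ constants, followed by one of $u+1$ choices for each of its $nt$ entries. It lies in $\mathcal E$ with probability at most $N^{-(\theta+\delta)t}$. So $x$ fails to be remote with probability at most

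$$\sum_{t\ge1}\big((s+1)^nN^{-\delta/2}\big)^t=O(N^{-\delta/4}).$$

Markov's inequality gives the first claim.

For (i), suppose that $\partial W=\partial x$. Then $W\cup\{x\}$ is a cycle, so it contains a circuit $W'\cup\{x\}$ with $W'\ne\emptyset$. By Lemma 3, $W'$ has at most $\theta(|W'|-1)$ vertices outside $x$. This contradicts remoteness.

For (ii), we close $W$ to a cycle. Let $\pi_\omega$ replace the entries in positions $\omega$ by a new symbol, and put

$$F=\sum_{\emptyset\ne\omega\subseteq[n]}\ \sum_{y\in W}\{\pi_\omega(y)\}.$$

The set $F$ is disjoint from $W$. The union $W\cup F$ is a sum of boxes, and hence a cycle.

A point survives in the inner sum only if its preimage under $\pi_\omega$ meets $W$ an odd number of times. That preimage is a disjoint union of lines in a direction $i\in\omega$, so it contains a line of $\partial W$. For fixed $\omega$ the preimages are disjoint. Hence $|F|\le2^n|\partial W|$.

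Divide $W\cup F$ into circuits. Each of them meets $F$, so there are at most $|F|$. Remoteness and Lemma 3 give

$$(\theta+\delta/2)|W|\le v(W)\le n|F|+\theta(|W|+|F|).$$

Thus $\delta|W|/2\le(n+1)2^n|\partial W|$. $\square$

For $n=3$, part (ii) resembles the isoperimetric inequality of Babson, Hoffman, and Kahle (2011) for random 2-complexes.

**Proof of Theorem 3.** Let $X'$ be the set of remote examples, and assume that it has measure $1-o(1)$.

(a) Fix $x\in X'$ and a set $W$ of at most $s$ training examples. By Lemma 4(i), $\partial x$ is outside the span of the sets $\partial y$, $y\in W$. So there is an assignment $a_0$ of bits to lines whose sum is odd on $\partial x$ and even on each such $\partial y$. Replacing $a$ by $a+a_0$ preserves the distribution of the target and the labels on $W$, and it flips $l(x)$. This proves independence. The claim about polynomials follows by considering each monomial.

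(b) We use the construction of Grigoriev (2001) and Schoenebeck (2008). Put $w=\lfloor cs/2\rfloor$, which is at least $2n$ for large $N$. Let $\mathcal D$ be the smallest family of sets of lines that contains $\emptyset$ and each $\partial y$ with $y\in\mathcal E$, and that contains $B+B'$ whenever $B,B'\in\mathcal D$ and $|B+B'|\le w$.

We claim that every member of $\mathcal D$ equals $\partial W$ for some $W\subseteq\mathcal E$ with $|W|\le s/2$. This holds for the initial members. If it holds for $B$ and $B'$, take a smallest $W\subseteq\mathcal E$ with $\partial W=B+B'$. Then $|W|\le s$ and $W$ contains no circuit, so Lemma 4(ii) gives $|W|\le w/c\le s/2$. This proves the claim. By Lemma 4(i), it follows that $\partial x\notin\mathcal D$ for every $x\in X'$.

Give each line a variable $\rho_\lambda\in\{\pm1\}$, and write $\rho^B=\prod_{\lambda\in B}\rho_\lambda$. Define a linear functional by $\Lambda(\rho^B)=\mathbf 1[B\in\mathcal D]$. On sets of size at most $w/2$, the relation $B+B'\in\mathcal D$ is an equivalence relation. For $Q=\sum_BQ_B\rho^B$ of degree at most $w/2$, we therefore have

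$$\Lambda(Q^2)=\sum_{\text{classes }C}\Big(\sum_{B\in C}Q_B\Big)^2\ge0.$$

For these sets $B$ and for $y\in\mathcal E$, we also have $B\in\mathcal D$ if and only if $B+\partial y\in\mathcal D$. Hence $\Lambda\big((1-\rho^{\partial y})Q\big)=0$.

Let $D^\rho$ be the target patch with $a(\lambda)$ flipped wherever $\rho_\lambda=-1$. Each bit of $D^\rho$ depends on a single $\rho_\lambda$, so substituting $D^\rho$ does not increase degrees. For every example $y$,

$$\Gamma_{D^\rho}(y)-l(y)=\big(1-2l(y)\big)\,\frac{1-\rho^{\partial y}}2.$$

It follows that $\tilde{\mathbb E}\,Q=\Lambda(Q(D^\rho))$ is a pseudo-patch of degree $\lfloor w/2\rfloor$. For $x\in X'$ we have $\Lambda(\rho^{\partial x})=0$, and so $\tilde{\mathbb E}\,\Gamma_D(x)=\frac12$. $\square$

### 3.3 Sharpness

The algorithm of Section 2 is not itself a polynomial in the labels. It is therefore worth checking directly that the obstruction in Lemma 4(i) disappears at the sample size which the algorithm uses.

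**Proposition 2** *For every $\epsilon>0$ there is a constant $C$ such that, with $CN^{n-\theta}\log^\theta N$ uniform training examples, the following holds with probability at least $1-\epsilon$. A fresh uniform example $x$ satisfies $\partial x=\partial W$ for some $W\subseteq\mathcal E$ of size $O(\log N)$.*

**Proof.** Fix $\gamma<\min(\epsilon/3,\,1/5)$. Apply Lemma 2 with $f=1$ and $h=0$, obtaining the batches from the sample by Poisson sampling. Join $x$ and $y$ in a graph whenever $\hat A(x,y)\ne0$. In that case the other corners of their box are training examples, so $\partial x+\partial y$ is the boundary of at most $2^n$ training examples.

For sets $U,U'$ of measures $\alpha,\alpha'>\gamma$, we have $\langle\mathbf 1_U,\hat A\mathbf 1_{U'}\rangle\ge\alpha\alpha'-\gamma\sqrt{\alpha\alpha'}>0$. Any two such sets are therefore joined by an edge.

Let $B$ be a largest set of measure at most $2\gamma$ that has at most $|B|$ neighbors outside itself. It has no edges to a set of measure at least $1-4\gamma>\gamma$, so its own measure is at most $\gamma$. By maximality, every nonempty $U\subseteq X\setminus B$ of measure at most $\gamma$ has more than $|U|$ neighbors outside $U\cup B$. Balls in the graph on $X\setminus B$ thus double in size until their measure exceeds $\gamma$. That graph consequently has diameter $O(\log N)$.

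With probability at least $1-2\gamma$, both $x$ and one further training example lie outside $B$. Sum the boundaries along a shortest path between them. $\square$

### 3.4 Discussion

How does our exponent compare with more direct methods? Suppose that a fraction $p$ of the examples is observed. The expected number of nondegenerate boxes at $x$ with all other corners observed is about $N^np^{2^n-1}$. Alternatively, taking differences in $n-2$ positions leaves $N\times N$ matrices with about $Np^{2^{n-2}}$ known entries per row; this parallels the upper bound argument of Newman and Pavelka. Requiring these quantities to be at least 1 gives the last two columns of the following table of sample exponents.

| Root arity | Unlimited time | Theorems 2 and 3 | Completing boxes | Reducing to matrices |
|---|---|---|---|---|
| 3 | 2 | 5/2 | 18/7 | 5/2 |
| 4 | 3 | 26/7 | 56/15 | 15/4 |
| 5 | 4 | 29/6 | 150/31 | 39/8 |
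| $n$ | $n-1$ | $n-\frac n{2^n-2}$ | $n-\frac n{2^n-1}$ | $n-\frac4{2^n}$ |

Our exponent is smaller than both for every $n\ge4$. Each step from a corner to the opposite corner uses $2^n-2$ examples and offers $n$ free choices of a constant. Lemma 3 says that no circuit has a better ratio.

Both models in Theorem 3 are blind to Gaussian elimination, which would learn the target if the bits $b(\lambda)$ were known. The product term in $\Pi_n$ is included to obstruct direct elimination, following a device used in local pseudorandom generators (Mossel, Shpilka, & Trevisan, 2006). We have not proved that it defeats every algebraic method.

## 4. Conclusions

We have shown that first-order theory patching can be tractable and convergent at once. It suffices that the theory be completely bound, that its open components have fewer arguments than the root, and that the distribution be smooth. A nearly optimal patch can then be found in polynomial time from a polynomially small fraction of the possible examples. Parity-definiteness is not needed for the algorithm, and it does not remove the lower bound.

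For narrow theories as a class, the upper bound and both restricted lower bounds have the exponent $n-n/(2^n-2)$. For $k$-narrow theories with $k<n-1$, Theorem 2 gives a smaller exponent, which we do not claim to be optimal. It remains open whether the best exponent for an individual theory can be read from its clauses.

## References

Argamon-Engelson, S., & Koppel, M. (1998). Tractability of theory patching. *Journal of Artificial Intelligence Research, 8*.

Arora, S., Karger, D., & Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences, 58*.

Babai, L., Nisan, N., & Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences, 45*.

Babson, E., Hoffman, C., & Kahle, M. (2011). The fundamental group of random 2-complexes. *Journal of the AMS, 24*.

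Barak, B., & Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*. arXiv:1501.06521.

Coregliano, L. N., & Malliaris, M. (2025). Sample completion, structured correlation, and Netflix problems. arXiv:2509.20404.

Decatur, S., Goldreich, O., & Ron, D. (2000). Computational sample complexity. *SIAM Journal on Computing, 29*.

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica, 19*.

Goff, M., Klee, S., & Novik, I. (2011). Balanced complexes and complexes without large missing faces. *Arkiv för Matematik, 49*.

Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemerédi theorem. *Annals of Mathematics, 166*.

Greiner, R. (1999). The complexity of theory revision. *Artificial Intelligence, 107*.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science, 259*.

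Guruswami, V. (2004). Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica, 38*.

Jones, C., Potechin, A., Rajendran, G., Tulsiani, M., & Xu, J. (2021). Sum-of-squares lower bounds for sparse independent set. *FOCS*.

Karpinski, M., & Markó, R. (2015). On the complexity of nondeterministically testable hypergraph parameters. Preprint.

Klee, S., & Novik, I. (2016). Lower bound theorems and a generalized lower bound conjecture for balanced simplicial complexes. *Mathematika, 62*.

Montanari, A., & Sun, N. (2018). Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics, 71*.

Mossel, E., Shpilka, A., & Trevisan, L. (2006). On ε-biased generators in NC⁰. *Random Structures & Algorithms, 29*.

Newman, A., & Pavelka, M. (2024). A conditional lower bound for the Turán number of spheres. arXiv:2403.05364.

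Oba, R. (2023). Rigidity of balanced minimal cycle complexes. arXiv:2310.05005.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.

Schramm, T., & Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics, 50*.
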